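# Epistemic Skills: The Exact Complexity of Quantifying over Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logics of epistemic skills of Liang and Wáng quantify over upskilling, downskilling and reskilling, with skills drawn from an infinite set. Model checking has been stated to be PSPACE complete for all of these logics that contain a quantifier. We determine the complexity for every choice of operators and every bound on the number of agents. When field knowledge is combined with arbitrary upskilling or reskilling, and the number of agents is unbounded, the problem is complete for alternating exponential time with polynomially many alternations, even on a fixed model with one world. The stated bound therefore fails for these logics unless PSPACE = NEXPTIME. In all other cases with a quantifier the problem is PSPACE complete, except that it is $\Delta^p_2$ complete for a single agent whose only quantifier is reskilling. We also show that, with the unbounded supply of agents and atoms of the original languages, every quantifier makes satisfiability undecidable. Under the original semantics of finite updates, satisfiability for the full logic is $\Sigma^1_1$ complete, so that logic has no recursive axiomatization.

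## 1 Introduction

Quantifiers over updates let an epistemic language express what can become known. The standard example is Arbitrary Public Announcement Logic [2]. Liang and Wáng [13] introduced quantifiers of this kind for weighted models, in which an agent's ability to tell worlds apart depends on her skills. Their operators $\boxplus$, $\boxminus$ and $\Box$ range over the ways of adding, removing and replacing skills. Their languages also express several forms of group knowledge, including field knowledge, which rests on the skills that all members of a group share.

The main theorem of [13] states that model checking is PSPACE complete for each of these logics that has a quantifier. Its lower bound uses a number of agents and atoms that grows with the input. The journal version [14] lets the quantifiers range over infinite skill sets too, and states the same classification. It determines the complexity of satisfiability for logics without updates or quantifiers. Both papers leave satisfiability open for the full logic.

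This paper corrects and sharpens the model checking theorem. In the table below, $F$ stands for field knowledge, and each entry is a completeness result. AEXP(poly) is alternating exponential time with polynomially many alternations, a class between NEXPTIME and EXPSPACE.

| Quantifiers present | Unboundedly many agents, with $F$ | Unboundedly many agents, without $F$ | Fixed number $k\ge2$ of agents | One agent |
|---|---|---|---|---|
| $\boxminus$ only | PSPACE | PSPACE | PSPACE | PSPACE |
| $\Box$ only | **AEXP(poly)** | PSPACE | PSPACE | $\Delta_2^p$ |
| any other nonempty set | **AEXP(poly)** | PSPACE | PSPACE | PSPACE |

The other operators make no difference, and one atom suffices for every lower bound. The table holds for the quantifiers of [13] and for those of [14]. The AEXP(poly) entries cover 768 of the 1792 logics with a quantifier. For these, the upper bound stated in [13, 14] would imply PSPACE = NEXPTIME. The reason is that field knowledge can detect whether two agents share a skill, even one that occurs nowhere in the input.

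We prove two further results. Fixed formulas give problems complete for every level of the polynomial hierarchy. Satisfiability is undecidable in the presence of any quantifier, and it is $\Sigma^1_1$ complete for the full logic of [13].

Several of our techniques come from earlier work. The closest relative of the AEXP(poly) result is Kozen's analysis of the theory of Boolean algebras [10], and our upper bound uses the classical method, employed there, of counting the cells of a Venn diagram up to a threshold. Our lower bound starts from second-order propositional logic [15, 8]. Replacing atoms by paths is a familiar device in modal logic; see [7]. Nested NP queries are responsible for the $\Delta^p_2$ completeness of model checking $\mathrm{CTL}^+$ [12] and distributed knowing how [17], and they play the same role here. Model checking with few agents was studied for dynamic epistemic logic in [6].

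Section 2 recalls the logics. Section 3 classifies model checking, Section 4 treats satisfiability, and Section 5 concludes.

## 2 Logics

We follow the definitions of [13]. Fix countably infinite sets $\mathsf P$ of atoms, $\mathsf A$ of agents and $\mathsf S$ of skills.

### 2.1 Syntax

The full language is generated by
$$
\begin{aligned}
\varphi::={}& p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid E_G\varphi\mid F_G\varphi\mid{}\\
&(+_S)_a\varphi\mid(-_S)_a\varphi\mid(=_S)_a\varphi\mid(\equiv_b)_a\varphi\mid\boxplus_a\varphi\mid\boxminus_a\varphi\mid\Box_a\varphi,
\end{aligned}
$$
where $p\in\mathsf P$, $a,b\in\mathsf A$, and $G\subseteq\mathsf A$ and $S\subseteq\mathsf S$ are finite and nonempty.

For $O\subseteq\{C,D,E,F,+,-,=,\equiv,\boxplus,\boxminus,\Box\}$, the language $\mathcal L_O$ has the Boolean connectives, the operators $K_a$, and the operators listed in $O$. We call $\boxplus$, $\boxminus$ and $\Box$ *quantifiers*, and use $Q$ for any one of them. A hat denotes the dual of an operator, and $\Diamond_a$ is the dual of $\Box_a$. The constant $\bot$ abbreviates $\neg(p\to p)$.

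### 2.2 Semantics

**Definition 1.** A *model* is a tuple $M=(W,E,C,\beta)$ with $W\neq\emptyset$, $E:W\times W\to\wp(\mathsf S)$, $C:\mathsf A\to\wp(\mathsf S)$ and $\beta:W\to\wp(\mathsf P)$. We require that $E(w,u)=E(u,w)$, and that $E(w,u)=\mathsf S$ only if $w=u$.

We call $E(w,u)$ the *label* of the pair $(w,u)$. A world $u$ is *$X$-accessible* from $w$ if $X\subseteq E(w,u)$. Atoms and connectives have their usual meaning, and the other operators are interpreted as follows.

- $K_a\psi$, $D_G\psi$ and $F_G\psi$ hold at $w$ if $\psi$ holds at all worlds $X$-accessible from $w$. Here $X$ is $C(a)$, $\bigcup_{a\in G}C(a)$ and $\bigcap_{a\in G}C(a)$, respectively.
- $E_G\psi$ holds if $K_a\psi$ holds for all $a\in G$, and $C_G\psi$ holds if $E_G^n\psi$ holds for all $n\geq1$.
- $(+_S)_a\psi$, $(-_S)_a\psi$, $(=_S)_a\psi$ and $(\equiv_b)_a\psi$ hold at $w$ if $\psi$ holds at $w$ after $C(a)$ is replaced by $C(a)\cup S$, $C(a)\setminus S$, $S$ and $C(b)$, respectively.
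- $\boxplus_a\psi$, $\boxminus_a\psi$ and $\Box_a\psi$ hold if $(+_S)_a\psi$, $(-_S)_a\psi$ and $(=_S)_a\psi$, respectively, hold for every finite nonempty $S\subseteq\mathsf S$.

A skill set is *obtainable* by $Q_a$ if one of the updates over which $Q_a$ ranges gives it to $a$. In [14] the last clause ranges over all $S\subseteq\mathsf S$. We return to that variant in Section 3.5.

### 2.3 A model with one world

Let $M_0$ have a single world $w$, with $E(w,w)=\emptyset$, $\beta(w)=\emptyset$ and $C(a)=\emptyset$ for all $a$. Put
$$a\circ b:=F_{\{a,b\}}\bot .$$
After any sequence of updates, $a\circ b$ holds at $w$ exactly when the skill sets of $a$ and $b$ intersect.

Let $Q$ be $\boxplus$ or $\Box$. If $a$ has not yet been updated, the sets obtainable by $Q_a$ are all the finite nonempty skill sets. When working in $M_0$ we therefore write $\forall a$ for $Q_a$ and $\exists a$ for $\hat Q_a$, and we use a new agent for each occurrence of a quantifier. The formula
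$$\mathit{one}(x):=x\circ x\wedge\forall y\,\forall z\,(x\circ y\wedge x\circ z\to y\circ z)$$
says that $x$ has exactly one skill. Indeed, if $x$ has two distinct skills, their singletons refute the second conjunct. We write $\forall^1x$ and $\exists^1x$ for quantifiers relativized to $\mathit{one}(x)$. If $x$ holds $\{s\}$, then $x\circ b$ says that $b$ has the skill $s$.

## 3 Complexity of Model Checking

### 3.1 The input

As in [13], an input consists of a formula $\varphi$, a finite model $M$ and a world $w$. The labels, the valuation, and the sets $C(a)$ for the agents in $\varphi$ are finite and listed explicitly. The question is whether $M,w\models\varphi$.

We write $\mathrm{MC}(O)$ for this problem on $\mathcal L_O$, and $\mathrm{MC}_k(O)$ for its restriction to formulas with at most $k$ agents. Without quantifiers the problem is in P [13, Section 3.2].

AEXP(poly) is the class of problems decided by alternating Turing machines in time $2^{n^{O(1)}}$ with $n^{O(1)}$ alternations. We use the fact that alternating polynomial time equals PSPACE [4], and we write $\Delta_2^p$ for $\mathrm P^{\mathrm{NP}}$. Reductions in this section are polynomial-time many-one reductions.

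### 3.2 Field knowledge with arbitrary upskilling or reskilling: AEXP(poly) complete

We reduce from second-order propositional logic. A *simple prenex sentence* has the form
$$\sigma=\partial_1f_1\cdots\partial_mf_m\,\theta,\qquad \partial_i\in\{\exists,\forall\}.$$
The $f_i$ are distinct variables, each ranging over the Boolean functions of a specified arity, possibly $0$. The matrix $\theta$ is a Boolean combination of atoms $f(g_1,\dots,g_r)$, where $r\geq0$ and the $g_i$ have arity $0$. Deciding the truth of such sentences is AEXP(poly) complete ([15]; see [8, Proposition 2.3 and Lemma 3.10]).

**Definition 2 (induced formula).** Given $\sigma$, discard unused variables and let $n$ be the largest arity. Regard each function variable as an agent, and take further agents $b_0,\dots,b_n$. Put
$$
\mathit{full}:=\bigwedge_{i=0}^n\forall^1x\,\exists^1y\,\Big(\neg(x\circ b_i\leftrightarrow y\circ b_i)\wedge\bigwedge_{j\neq i}(x\circ b_j\leftrightarrow y\circ b_j)\Big).
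$$
Obtain $\sigma^*$ from $\sigma$ by reading its quantifiers as in Section 2.3 and replacing each atom $f(g_1,\dots,g_r)$ by
$$
\exists^1x\,\Big(x\circ f\wedge x\circ b_0\wedge\bigwedge_{i=1}^r(x\circ b_i\leftrightarrow g_i\circ b_0)\Big).\tag{1}
$$
The *induced formula* is $\varphi_\sigma:=\exists b_0\cdots\exists b_n(\mathit{full}\wedge\sigma^*)$.

The agents $b_0,\dots,b_n$ give each skill a binary address, and a set of skills then serves as a truth table. The formula $\varphi_\sigma$ is computable in polynomial time.

**Lemma 3.** *For $Q\in\{\boxplus,\Box\}$, the sentence $\sigma$ is true if and only if $M_0,w\models\varphi_\sigma$.*

*Proof.* Fix skill sets for $b_0,\dots,b_n$. The *address* of a skill $s$ is the tuple $(e_0,\dots,e_n)$ in which $e_i=1$ iff $b_i$ has $s$. The formula $\mathit{full}$ says that the set of addresses that occur is closed under flipping any one coordinate. This set is nonempty, so $\mathit{full}$ holds exactly when every address occurs. Finite nonempty sets with this property exist. It thus suffices to show that, whenever $\mathit{full}$ holds, $\sigma^*$ has the same truth value as $\sigma$.

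For $r\le n$, a skill set $X$ *represents* the $r$-ary function whose value at $(e_1,\dots,e_r)$ is $1$ iff $X$ contains a skill whose address begins with $(1,e_1,\dots,e_r)$. Every $r$-ary function is represented by a finite nonempty set. To obtain one, take a suitable skill for each tuple with value $1$, and add a skill whose address begins with $0$.

A variable $g$ of arity $0$ represents $1$ exactly when $g\circ b_0$ holds. Hence (1) holds exactly when the function represented by $f$ has value $1$ at the bits represented by $g_1,\dots,g_r$.

Now use induction on the subformulas of $\sigma$, interpreting each free variable by the function that its skill set represents. Atoms have just been treated, and the Boolean cases are immediate. The quantifier case holds because every obtainable set represents a function of the required arity, and every such function is represented by an obtainable set. ∎

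**Remark 1.** The formula $\exists b_0\cdots\exists b_n\,\mathit{full}$ has length $O(n^2)$ and is true in $M_0$. It becomes false if the quantifiers are confined to a pool of fewer than $2^{n+1}$ skills. So, independently of any complexity assumption, one cannot evaluate formulas by confining the quantifiers to the skills of the input together with polynomially many new ones.

We turn to the upper bound. Fix an input $(M,w,\varphi)$. Let $A$ be the set of agents in $\varphi$ and $T$ the set of skills written anywhere in the input. Skills outside $T$ are *anonymous*.

A *state* $c$ assigns a finite skill set to each agent in $A$. We write $c,u\models\psi$ for truth at $u$ when $c$ takes the place of $C$. For $H\subseteq A$, define the *cell*
$$c[H]=\{s\in\mathsf S\setminus T\mid \{a\in A\mid s\in c(a)\}=H\}.$$
The cells partition the anonymous skills, and only $c[\emptyset]$ is infinite.

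Write $X\approx_dY$ if $X$ and $Y$ have the same size or both have at least $2^d$ elements. This relation has two properties that we need.

1. It is preserved by finite disjoint unions.
2. If $X\approx_{d+1}Y$ and $X_0\subseteq X$, then some $Y_0\subseteq Y$ satisfies $X_0\approx_dY_0$ and $X\setminus X_0\approx_dY\setminus Y_0$.

The first is clear. For the second, if $|X|<2^{d+1}$, copy the sizes of both parts. Otherwise, if one part of $X$ has fewer than $2^d$ elements, give the corresponding part of $Y$ the same size. If neither part does, take $|Y_0|=2^d$. Note that this construction gives $|Y_0|\le2^d$ when $X$ is infinite and $X_0$ is finite.

Write $c\sim_dc'$ if $c(a)\cap T=c'(a)\cap T$ for all $a\in A$ and $c[H]\approx_dc'[H]$ for all $H\subseteq A$.

**Lemma 4.** *Let $\psi$ be a subformula of $\varphi$ of quantifier depth at most $d$. If $c\sim_dc'$, then $c,u\models\psi$ iff $c',u\models\psi$, for every world $u$. Moreover, a quantifier whose scope has depth at most $d$ may be restricted to sets $S$ whose elements in $c[\emptyset]$ come from any prescribed $2^d$ skills of that cell.*

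*Proof.* We use induction on $\psi$, for all $d$, $c$ and $c'$. Atoms and connectives are immediate.

*Knowledge operators.* Let $X$ be a union or an intersection of sets $c(a)$. All labels lie in $T$, so $X\subseteq E(u,v)$ iff $X\cap T\subseteq E(u,v)$ and $X$ has no anonymous skill. The last condition depends only on which cells are empty. Thus $c$ and $c'$ induce the same accessibility relations for all knowledge operators, and the induction hypothesis applies.

*Updates.* An update occurring in $\varphi$ acts identically on the $T$-parts of $c$ and $c'$. The new set of holders of an anonymous skill depends only on its old set of holders. Each new cell is therefore a union of old cells, with the same indices for $c$ and $c'$. By property 1, the updated states are related by $\sim_d$.

*Quantifiers.* Let $\psi=Q_a\chi$, where $\chi$ has depth at most $d$, and suppose $c\sim_{d+1}c'$. Given a finite nonempty $S$, define $S'$ as follows. Put $S'\cap T=S\cap T$. For each $H$, choose $S'\cap c'[H]$ by applying property 2 to $S\cap c[H]\subseteq c[H]$.

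The set $S'$ is finite, since it takes at most $2^d$ skills from $c'[\emptyset]$. It is nonempty, since $\approx_d$ preserves nonemptiness. After the update by $S$, each new cell is a union of pieces $c[H]\cap S$ and $c[H]\setminus S$. The corresponding pieces form the new cells after the update of $c'$ by $S'$. The two updated states are therefore related by $\sim_d$, and they agree on $\chi$. The argument is symmetric in $c$ and $c'$, which completes the induction.

For the last assertion, take $c'=c$ in the quantifier case. Only the sizes of the chosen pieces matter. ∎

**Lemma 5.** *Model checking for the full language is in AEXP(poly). It is in PSPACE for each fixed number of agents, and in the polynomial hierarchy for each fixed formula.*

*Proof.* Use an alternating procedure that keeps a subformula, a world, a state, and the truth value to be verified.

- At an atom, it consults $\beta$. At a negation, it reverses the truth value. At an implication, it branches over the two immediate subformulas.
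- At a knowledge operator, it computes the accessible worlds and branches over them. For $C_G$ this requires a transitive closure.
- At an update, it changes the state.
- At a quantifier, it branches over the nonempty sets $S$ drawn from $T$, the anonymous skills currently held, and $2^{|\varphi|}$ skills of $c[\emptyset]$.

Each branching is existential or universal according to the operator and the truth value to be verified. The procedure is correct by Lemma 4.

Each step passes to a proper subformula, so there are at most $|\varphi|$ alternations. At most $|\varphi|2^{|\varphi|}$ anonymous skills appear along a branch, so the time is exponential.

Suppose now that there are at most $k$ agents, with $k$ fixed. By Lemma 4 it is enough to store the sets $c(a)\cap T$ and the sizes of the at most $2^k-1$ finite cells. Each size takes $O(|\varphi|)$ bits. A choice of $S$ is described by $S\cap T$ and the numbers $|S\cap c[H]|$, and the new sizes are computed by addition and subtraction. The procedure now runs in alternating polynomial time. If $\varphi$ is fixed, the number of alternations is constant as well. ∎

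Lemmas 3 and 5 give our first result.

**Theorem 6.** *If $O$ contains $F$ and at least one of $\boxplus$ and $\Box$, then $\mathrm{MC}(O)$ is AEXP(poly) complete. Hardness holds on the fixed model $M_0$, for formulas with one atom and groups of at most two agents.*

### 3.3 Other quantified logics and boundedly many agents: PSPACE complete

For the next lower bounds we first show how one atom can encode many colours. A *coloured graph* over a finite nonempty skill set $T$ is a finite undirected graph without loops. Its edges are labelled by subsets of $T$, and each node has an integer colour $j\geq2$.

**Definition 7 (induced model).** To each node of colour $j$, attach a path of $2j+1$ new worlds, called its *tail*. Label all tail edges by $T$, and all nonadjacent pairs, including the pairs $(u,u)$, by $\emptyset$. The atom $p$ is true at the original nodes and at the far end of each tail, and false elsewhere. The capabilities will be specified later.

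Define
$$\delta^a_0:=\hat K_ap,\qquad \delta^a_{i+1}:=\hat K_a(\neg p\wedge\delta_i^a),$$
$$\langle j\rangle_a\psi:=\hat K_a(p\wedge\delta^a_{2j}\wedge\neg\delta^a_{2j-2}\wedge\psi),\qquad[j]_a\psi:=\neg\langle j\rangle_a\neg\psi.$$
Call a skill set *proper* if it is a nonempty subset of $T$.

**Lemma 8.** *Let $a$ currently hold $X$, let $v$ be a node, and let $j\geq2$. If $X$ is proper, then $\langle j\rangle_a\psi$ holds at $v$ iff $\psi$ holds at some $X$-accessible node of colour $j$. If $X$ is not proper, then $\langle j\rangle_a\psi$ is false at $v$.*

*Proof.* Suppose $X$ is proper, and let $u$ be a node of colour $i$. For $h\geq1$, the formula $\delta^a_{2h}$ holds at $u$ iff some walk of length $2h+1$ from $u$ passes through $2h$ worlds without $p$ and ends at a world with $p$. Such a walk runs along the tail of $u$. Its length is odd, so it ends at the far end and not at $u$. This requires $i\le h$. Conversely, if $i\leq h$, we obtain such a walk by moving back and forth between two inner worlds of the tail as often as needed.

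Hence $\delta^a_{2j}\wedge\neg\delta^a_{2j-2}$ holds at $u$ iff $i=j$. Every $p$-world accessible from a node is itself a node, so the first claim follows.

If $X\not\subseteq T$, no world is accessible. If $X=\emptyset$, every world is accessible, and $\delta^a_{2j-2}$ holds everywhere. In both cases $\langle j\rangle_a\psi$ is false. ∎

We reduce from quantified Boolean formulas
$$\Theta=\partial_1V_1\cdots\partial_mV_m\,\theta,$$
where the blocks $V_i$ are disjoint and nonempty, the quantifiers alternate, $\partial_m=\exists$, and $\theta$ is in conjunctive normal form. Their truth problem is PSPACE complete. For fixed $m$ it is $\Sigma^p_m$ complete if $m$ is odd, and $\Pi^p_m$ complete if $m$ is even [16, 18].

Let $T$ be the set of literals over the variables of $\Theta$, regarded as skills. Let $\mathsf{root},\mathsf{pos},\mathsf{neg},\mathsf{clause},\mathsf{out},\mathsf{in}$ be the colours $2,\dots,7$, and put $\mathsf{block}_i=7+i$. The graph of $\Theta$ has the following nodes.

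- A node $r$ of colour $\mathsf{root}$.
- For each $x\in V_i$, a node $u_x$ of colour $\mathsf{block}_i$, joined to $r$ with label $T$.
- For each literal $\ell\in\{x,\neg x\}$, a node of colour $\mathsf{pos}$ or $\mathsf{neg}$ according to its sign, joined to $u_x$ with label $T\setminus\{\ell\}$.
- For each clause $\gamma\subseteq T$, a node of colour $\mathsf{clause}$, joined to $r$ with label $T\setminus\gamma$.

Let $M_\Theta$ be the induced model. Every agent initially holds $\emptyset$ if $Q\in\{\boxplus,\Box\}$, and $T$ if $Q=\boxminus$. Put
$$t_a:=[\mathsf{pos}]_a\bot,\qquad f_a:=[\mathsf{neg}]_a\bot,\qquad\mathit{sat}_a:=[\mathsf{clause}]_a\bot.$$
Suppose $a$ holds a proper set $X$. By Lemma 8, $t_a$ holds at $u_x$ iff $x\in X$, and $f_a$ holds there iff $\neg x\in X$. Likewise, $\mathit{sat}_a$ holds at $r$ iff $X$ meets every clause.

**Definition 9 (induced formula).** If $Q\in\{\boxplus,\boxminus\}$, let $a_i=a$ for all $i$. If $Q=\Box$, let $a_i$ be $a$ for odd $i$ and a second agent $b$ for even $i$. Let $\mathit{unset}_a$ be $t_a\wedge f_a$ if $Q=\boxminus$, and $\neg t_a\wedge\neg f_a$ otherwise. For $1\le i\le m$, put
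$$
\begin{aligned}
g_i:={}&\langle\mathsf{block}_1\rangle_{a_i}\top\ \wedge\ \bigwedge_{j\le i}[\mathsf{block}_j]_{a_i}\neg(t_{a_i}\leftrightarrow f_{a_i})\\
&\wedge\ \bigwedge_{i<j\le m}[\mathsf{block}_j]_{a_i}\mathit{unset}_{a_i}\ \wedge\ \bigwedge_{j<i}[\mathsf{block}_j]_{a_i}(t_{a_i}\leftrightarrow t_{a_{i-1}}).
\end{aligned}
$$
Put $\psi_{m+1}:=\mathit{sat}_{a_m}$ and
$$
\psi_i:=\begin{cases}\hat Q_{a_i}(g_i\wedge\psi_{i+1})&\text{if }\partial_i=\exists,\\ Q_{a_i}(g_i\to\psi_{i+1})&\text{if }\partial_i=\forall.\end{cases}
$$
The *induced formula* is $\Phi^Q_m:=\psi_1$.

The guard $g_i$ allows exactly the updates that assign the $i$-th block and keep the earlier choices. The formula $\Phi_m^Q$ has length polynomial in $m$, and it depends only on $m$ and $Q$.

**Lemma 10.** *$\Theta$ is true if and only if $M_\Theta,r\models\Phi^Q_m$.*

*Proof.* Let $\alpha$ be an assignment to the first $i$ blocks. Its *code* is the set of literals that it makes true, together with all literals over later blocks if $Q=\boxminus$. The initial skill set is the code of the empty assignment.

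The first conjunct of $g_i$ holds at $r$ iff the set of $a_i$ is proper. The first three conjuncts together say that this set is the code of an assignment $\alpha'$ to the first $i$ blocks.

Suppose that before the $i$-th update, $a_{i-1}$ holds the code of an assignment $\alpha$ to the first $i-1$ blocks. For $i=1$, take the initial situation. We claim that the obtainable sets that make $g_i$ true are exactly the codes of the extensions $\alpha'$ of $\alpha$ to $V_i$.

- For $\boxplus$, the code of $\alpha'$ is obtainable iff it contains the code of $\alpha$, that is, iff $\alpha'$ extends $\alpha$. The fourth conjunct is trivially true.
- For $\boxminus$, the code of $\alpha'$ is obtainable iff it is contained in the code of $\alpha$. Again this means that $\alpha'$ extends $\alpha$, and the fourth conjunct is trivially true.
- For $\Box$, every code is obtainable. If $i>1$, the other agent $a_{i-1}$ keeps the code of $\alpha$, and the fourth conjunct says that $\alpha'$ extends $\alpha$.

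When $a_m$ holds the code of a total assignment, $\mathit{sat}_{a_m}$ says that this assignment satisfies $\theta$. Downward induction on $i$ now shows that $\psi_i$ holds at $r$ iff $\partial_iV_i\cdots\partial_mV_m\,\theta$ is true under $\alpha$. The case $i=1$ is the lemma. ∎

For the upper bound, let $T$ again denote the skills of an arbitrary input, and fix an anonymous skill $*$. Let $h$ fix $T$ pointwise and send every anonymous skill to $*$.

**Lemma 11.** *A formula without $F$ can be evaluated by storing only the image $h[c(a)]$ for each agent $a$. On a stored set $Z$, the quantifier $\boxplus$ ranges over the nonempty supersets of $Z$ in $T\cup\{*\}$, the quantifier $\boxminus$ over the subsets of $Z$, and $\Box$ over the nonempty subsets of $T\cup\{*\}$.*

*Proof.* We have $X\subseteq E(u,v)$ iff $h[X]\subseteq E(u,v)$. Also, $h[X\cup Y]=h[X]\cup h[Y]$, and $h[X\setminus S]=h[X]\setminus S$ for $S\subseteq T$. So the images determine the accessibility relations for $K,C,D,E$ and the effect of every explicit update.

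From a finite set $X$, the sets obtainable by $\boxplus$ are its finite nonempty supersets. Those obtainable by $\boxminus$ are all its subsets; $X$ itself is obtained by removing a skill outside $X$. Those obtainable by $\Box$ are all finite nonempty sets. The images of these three families are the ranges in the statement. The claim follows by induction on the formula. ∎

**Theorem 12.** *Let $O$ contain a quantifier.*

1. *If $F\notin O$, or if $\boxminus$ is the only quantifier in $O$, then $\mathrm{MC}(O)$ is PSPACE complete.*
2. *$\mathrm{MC}_k(O)$ is PSPACE complete for each fixed $k\geq2$. It is also PSPACE complete for $k=1$ if $O$ contains $\boxplus$ or $\boxminus$.*
3. *Model checking any fixed formula is in the polynomial hierarchy. For each quantifier $Q$ and each $m\geq1$, it is $\Sigma^p_m$ complete for some fixed formula of $\mathcal L_Q$ with $m$ quantifiers. This formula has one agent if $Q\in\{\boxplus,\boxminus\}$, and at most two if $Q=\Box$.*

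*All lower bounds hold with one atom.*

*Proof.* Hardness in the first two items follows from Lemma 10. Membership in item 2, and the first sentence of item 3, are part of Lemma 5.

For membership in item 1, run the procedure of Lemma 5. If $F\notin O$, Lemma 11 lets it store subsets of $T\cup\{*\}$ only. If $\boxminus$ is the only quantifier, no agent ever holds an anonymous skill, so it stores and guesses subsets of $T$ only. In both cases it runs in alternating polynomial time.

For the rest of item 3, take $\Phi^Q_m$ if $m$ is odd and $\neg\Phi^Q_m$ if $m$ is even. Lemma 10 gives hardness. On an arbitrary model, Lemma 11 lets us evaluate this formula by $m$ alternating guesses of subsets of $T\cup\{*\}$, beginning with an existential guess. The guesses are followed by polynomial-time tests of obtainability and of the quantifier-free formulas $g_i$ and $\mathit{sat}_{a_m}$. So the problem is in $\Sigma^p_m$. ∎

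### 3.4 Arbitrary reskilling of one agent: $\Delta^p_2$ complete

One case remains. Reskilling erases the agent's earlier skills, and with a single agent there is nobody else to retain them.

For a formula $\theta$ in conjunctive normal form over $x_1,\dots,x_n$, let $z=(z_1,\dots,z_n)$ be its lexicographically greatest satisfying assignment, with $x_1$ most significant. Put $z=(0,\dots,0)$ if there is none. Given $\theta$ and $i$, deciding whether $z_i=1$ is $\Delta^p_2$ hard, by Krentel's theorem [11]. (To put an arbitrary formula in conjunctive normal form, introduce variables for its subformulas and make them least significant.)

Take the graph of Section 3.3 with the single block $V_1=\{x_1,\dots,x_n\}$ and $Q=\Box$. For each $i$, add a node $v_i$ of colour $\mathsf{out}$ and a node $v'_i$ of colour $\mathsf{in}$. Join $u_{x_i}$ to $v_i$, join $v_i$ to $v_i'$, and join $v'_i$ to every $u_{x_j}$ with $j<i$. All these edges have label $T$. The new nodes do not change the meaning of $t_a$, $\mathit{sat}_a$ or $g_1$. Define $\eta_0:=\bot$ and
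$$
\eta_{l+1}:=\Diamond_a\Big(\langle\mathsf{root}\rangle_a(g_1\wedge\mathit{sat}_a)\wedge t_a\wedge[\mathsf{out}]_a[\mathsf{in}]_a[\mathsf{block}_1]_a(\eta_l\to t_a)\Big).
$$
Since $\eta_l$ occurs once in $\eta_{l+1}$, the length of $\eta_n$ is $O(n)$.

**Lemma 13.** *In the induced model, for $1\le i\le l\le n$ and any skill set of $a$, the formula $\eta_l$ holds at $u_{x_i}$ iff $z_i=1$.*

*Proof.* We use induction on $l$. There is nothing to prove for $l=0$. Let $i\le l+1$.

The first conjunct under $\Diamond_a$ says that the new skill set is the code of a satisfying assignment $\alpha$. The second says that $\alpha(x_i)=1$. The three boxes lead exactly to the nodes $u_{x_j}$ with $j<i$. By the induction hypothesis, the third conjunct therefore says that $\alpha(x_j)\geq z_j$ for all $j<i$.

If $z_i=1$, then $z$ is such an assignment. If $z_i=0$, such an assignment would be lexicographically greater than $z$, so none exists. ∎

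**Theorem 14.** *If $\Box$ is the only quantifier in $O$, then $\mathrm{MC}_1(O)$ is $\Delta^p_2$ complete. Hardness holds with one atom.*

*Proof.* Hardness follows from Lemma 13.

For membership, let $a$ be the only agent. We may replace $F_{\{a\}}$ by $K_a$. The truth set of a subformula $\Box_a\psi$ does not depend on the current skills of $a$.

Choose such a subformula with $\psi$ quantifier-free. By Lemma 11, it fails at $u$ iff $\psi$ fails at $u$ when $a$ holds some nonempty subset of $T\cup\{*\}$. This is an NP question. Compute the truth set with $|W|$ oracle queries, and replace the subformula by a new atom with that truth set. After at most $|\varphi|$ rounds no quantifier remains, and we finish in polynomial time. ∎

Theorems 6, 12 and 14 establish the table in the introduction.

### 3.5 Quantifiers over arbitrary skill sets

**Proposition 15.** *Theorems 6, 12 and 14 remain true, for the same finite inputs, if the quantifiers range over all $S\subseteq\mathsf S$, as in [14].*

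*Proof.* The reductions are unchanged. In Lemma 3, the formula $\mathit{one}(x)$ still defines singletons, and empty and infinite sets also represent functions. In Lemmas 10 and 13, such sets are not proper and are excluded by the guards.

In Lemma 11 and its applications, drop the words "finite" and "nonempty". In Lemma 4, allow arbitrary states. The proof that $\sim_d$ preserves truth still applies, and $S'$ need no longer be finite or nonempty.

The construction for property 2 splits an infinite cell into two parts, one of which has at most $2^d$ elements. We may therefore restrict each quantifier to sets $S$ that contain, or omit, at most $2^d$ skills of an infinite cell. Starting from the input, we then meet only states with exactly one infinite cell, and at most $2^d$ skills leave that cell at each quantifier. The procedure of Lemma 5 stores the index of the infinite cell together with the finite cells, or their sizes. Its time and alternation bounds are unchanged. ∎

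## 4 Complexity of Satisfiability

We now allow arbitrary models and unboundedly many agents and atoms. The idea is again to use agents as variables. This time a skill set is observed through the worlds that it makes accessible, so field knowledge is not needed.

### 4.1 Logics with a quantifier: undecidable

Fix a quantifier $Q$. Let $\sigma$ be a first-order sentence without equality over binary symbols $R_1,\dots,R_m$. We may assume that its variables are among $x_1,\dots,x_n$, with $n\geq2$, and that none is quantified twice. Regard these variables as agents. Take further agents $o,y,z$ and atoms $p_0,\dots,p_m$.

Given a model and a world $r$, let $V$ be the set of worlds $C(o)$-accessible from $r$. For a skill set $X$, put
$$P_i(X)=\{v\in V\mid\text{some }p_i\text{-world is }X\text{-accessible from }v\}.$$
The *view* of $X$ is the tuple $(P_0(X),\dots,P_m(X))$. Define
$$
\begin{aligned}
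\mathit{same}(a,b)&:=K_o\bigwedge_{i=0}^m(\hat K_ap_i\leftrightarrow\hat K_bp_i),\\
\mathit{rel}_i(a,b)&:=\hat K_o(\hat K_ap_0\wedge\hat K_bp_i),\\
\mathit{dom}(a)&:=\mathit{rel}_0(a,a)\wedge Q_y\big(\mathit{rel}_0(a,y)\to K_o(\hat K_ap_0\to\hat K_yp_0)\big),\\
\mathit{sync}&:=\bigwedge_{i\neq j}Q_{x_i}\hat Q_{x_j}\,\mathit{same}(x_i,x_j).
\end{aligned}
$$
Suppose $a$ and $b$ hold $X$ and $Y$. At $r$, the formula $\mathit{same}(a,b)$ says that their views are equal, and $\mathit{rel}_i(a,b)$ says that $P_0(X)$ meets $P_i(Y)$. The formula $\mathit{dom}(a)$ says that $P_0(X)$ is nonempty and is contained in every set $P_0(Y')$ that it meets, where $Y'$ ranges over the sets obtainable by $Q_y$.

Let $\sigma^\dagger$ be the translation that commutes with the connectives, sends $R_i(x,x')$ to $\mathit{rel}_i(x,x')$, and sends $\forall x\,\psi$ to $Q_x(\mathit{dom}(x)\to\psi^\dagger)$. Put
$$\chi_\sigma:=\mathit{sync}\wedge\hat Q_{x_1}\mathit{dom}(x_1)\wedge\sigma^\dagger.$$

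**Lemma 16.** *$\sigma$ is satisfiable if and only if $\chi_\sigma$ is satisfiable.*

*Proof.* Suppose $\chi_\sigma$ holds at $r$. The agent $o$ is never updated, and each quantifier acts on the initial skill set of its agent. By $\mathit{sync}$, all the $x_i$ have the same set $\Delta$ of obtainable views. The truth of $\mathit{dom}(x_i)$ depends only on the view of the set held by $x_i$, in the same way for all $i$.

Let $\mathfrak A$ have as its universe the views in $\Delta$ that satisfy $\mathit{dom}$. This set is nonempty by the second conjunct of $\chi_\sigma$. Let $R_i(P,P')$ hold iff $P_0\cap P'_i\neq\emptyset$. By induction on subformulas, $\psi^\dagger$ holds at $r$ iff $\psi$ holds in $\mathfrak A$ at the views of its free variables, whenever these views belong to $\mathfrak A$. Hence $\mathfrak A\models\sigma$.

Conversely, suppose $\sigma$ is satisfiable. As it has no equality, it has a countably infinite model. Identify its universe with a set $U$ of skills that omits some skill $s$, and let $R_0$ be the identity on $U$. For $t\in U$, put
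$$X_t=\begin{cases}\{t\}&\text{if }Q\in\{\boxplus,\Box\},\\U\setminus\{t\}&\text{if }Q=\boxminus.\end{cases}$$
Build a model as follows.

- The worlds are a root $r$, the elements of $U$, and the triples $(v,i,t)$ such that $0\le i\le m$ and $R_i(v,t)$.
- The atom $p_i$ holds exactly at the triples with middle entry $i$.
- The root is joined to each $v\in U$ with label $\{s\}$, and $v$ is joined to $(v,i,t)$ with label $X_t$. All other labels are empty.
- $C(o)=\{s\}$. Every other agent holds $\emptyset$ if $Q\in\{\boxplus,\Box\}$, and $U$ if $Q=\boxminus$.

Then $V=U$, each $X_t$ is obtainable, and $P_i(X_t)=\{v\mid R_i(v,t)\}$. In particular, $P_0(X_t)=\{t\}$. For every other obtainable $X$, the set $P_0(X)$ is empty or has at least two elements. So $\mathit{dom}$ holds of exactly the sets $X_t$, and $\mathit{rel}_i$ holds of $X_v$ and $X_t$ iff $R_i(v,t)$. Thus the last two conjuncts of $\chi_\sigma$ hold at $r$. Finally, $\mathit{sync}$ holds because all the $x_i$ start with the same skills. ∎

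Satisfiability is undecidable for first-order sentences without equality over binary relations [3]. The proof of Lemma 16 also applies word for word when the quantifiers range over all skill sets.

**Theorem 17.** *If $O$ contains a quantifier, then satisfiability for $\mathcal L_O$ is undecidable, under the semantics of [13] and under that of [14].*

### 4.2 The full logic: $\Sigma^1_1$ complete

Here we use the semantics of [13], in which the sets $S$ are finite. Take $Q=\Box$, and let $\mathit{sub}$ be either of the formulas
$$\hat\boxminus_z\,\mathit{same}(z,x_2),\qquad K_o\bigwedge_{i=0}^m(\hat F_{\{z,x_2\}}p_i\leftrightarrow\hat K_{x_2}p_i).$$
Each implies that the view of the set held by $x_2$ is the view of some subset of the set held by $z$. Put
$$
\mathit{fin}:=\Box_{x_1}\Big(\mathit{dom}(x_1)\to\Diamond_z\Box_{x_2}\big(\mathit{dom}(x_2)\wedge\mathit{rel}_1(x_2,x_1)\to\mathit{sub}\big)\Big).
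$$

**Lemma 18.** *If $\chi_\sigma\wedge\mathit{fin}$ is satisfiable, then $\sigma$ has a model in which every element has finitely many $R_1$-predecessors. If $\sigma$ has a countably infinite model of this kind, then $\chi_\sigma\wedge\mathit{fin}$ is satisfiable.*

*Proof.* For the first claim, consider the structure $\mathfrak A$ from Lemma 16. By $\mathit{fin}$, for each element there is a finite set $Z$ such that all its $R_1$-predecessors are views of subsets of $Z$. There are only finitely many such views.

For the second, use the model constructed in Lemma 16. When $x_1$ holds $\{t\}$, give $z$ the finite set $Z$ consisting of $t$ and its $R_1$-predecessors. For each predecessor $v$, we have $Z\cap\{v\}=\{v\}$. We also obtain $\{v\}$ from $Z$ by removing the finite nonempty set $(Z\setminus\{v\})\cup\{s\}$. So both versions of $\mathit{sub}$ hold when $x_2$ holds $\{v\}$. ∎

**Theorem 19.** *Under the semantics of [13], if $O$ contains $\Box$ and at least one of $F$ and $\boxminus$, then satisfiability for $\mathcal L_O$ is $\Sigma^1_1$ complete under computable many-one reductions. In particular, the validities of the full logic are not recursively enumerable.*

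*Proof.* We use Harel's recurring tiling problem, which is $\Sigma^1_1$ complete [9]. Given a finite set of Wang tiles with a distinguished tile, it asks whether they tile $\mathbb N\times\mathbb N$ so that the distinguished tile occurs infinitely often in the first column.

Given an instance, take binary symbols $R_1$, $R_2$, and one more for each tile. Let $\sigma$ say the following.

- $R_2$ is an equivalence relation respected by all the symbols.
- $R_1$ strictly and linearly orders the $R_2$-classes, with no greatest class.
- Every pair carries exactly one tile, and the tiles match at immediate successors in each coordinate.
- If $x$ is least, then above every $x'$ there is an $x''$ such that $(x,x'')$ carries the distinguished tile.

A recurring tiling gives a model of $\sigma$ on $\mathbb N$ with finite predecessor sets. Conversely, in any model with finite predecessor sets, the $R_2$-classes have order type $\omega$, so the model yields a recurring tiling. Lemma 18 gives hardness.

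For membership, suppose $M,r\models\varphi$. Only countably many capability functions arise from $C$ by finite sequences of updates. Start with $\{r\}$ and close it under the following operation. For each such function, each world already included, and each knowledge formula false there, add a world witnessing its failure. For $C_G$, add a finite witnessing path. The resulting set of worlds is countable. Induction on formulas shows that restricting $M$ to it preserves truth under all these capability functions.

So $\varphi$ is satisfiable iff there are a countable model and a relation on triples (finite update sequence, world, formula) that obeys the truth clauses and makes $\varphi$ true at some world under the empty sequence. Both objects can be coded by sets of natural numbers, and the conditions on them are arithmetical. This is a $\Sigma^1_1$ statement. ∎

## 5 Discussion

The cost of model checking depends on what an update can store and what the language can later read.

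- Without field knowledge, the skills absent from the input contribute one bit per agent, and polynomial space suffices.
- With field knowledge, $k$ agents who can acquire arbitrary skills divide those skills into $2^k$ distinguishable cells. Polynomial space still suffices for fixed $k$, but the problem is AEXP(poly) complete when $k$ is unbounded.
- With one agent and reskilling as the only quantifier, no choice survives the next quantifier, and the complexity is $\Delta^p_2$.

The AEXP(poly) lower bound relies on the infinite skill set fixed in [13, 14]. If the quantifiers instead range over a finite skill set listed in the input, the procedure of Lemma 5 runs in alternating polynomial time for the full language.

For satisfiability, Theorem 17 places the skill quantifiers alongside arbitrary and group announcements, which are also undecidable [5, 1]. Theorem 19 answers the questions raised in [13] about the full logic: it is undecidable, and it has no sound and complete recursive axiomatization. We have not determined the degree of undecidability of the other quantified logics, or of the variant in [14]. We also leave open whether satisfiability becomes decidable for a single agent.
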